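\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pt}{P_{\mathrm{t}}}
\newcommand{\Pu}{P_{\mathrm{u}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Identification via Channels with Asymmetric Errors: Reductions to and from Erasure Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identification via channels is studied when the miss probability $\eps$ and the false acceptance probability $\delta$ may be of very different sizes. For every channel with finite alphabets, we show that identification codes and transmission codes with an erasure option can be converted into each other. The sum $\eps+\delta$ becomes the total error probability, and $\eps$ becomes the undetected error probability. If $N$ and $M$ are the optimal sizes of the two codes, then $\log N$ lies between $\delta^2M$ and $(\delta/(\eps+\delta))^2M$. This holds up to a small relative slack in the errors, factors that depend on the slack, and logarithmic terms. For discrete memoryless channels with positive transition probabilities and positive dispersion, we deduce that
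\[
\log\log N=nC+\sqrt{nV}\,\Phi^{-1}(\eps+\delta)-\log\frac1\eps-2\log\frac1\delta+\text{lower-order terms},
\]
provided that neither error decays exponentially in the blocklength $n$ and that their sum is bounded away from one. This settles the fixed-error, mixed and moderate deviations regimes for these channels. For every discrete memoryless channel, the optimal identification rate with error exponents $E_1$ and $E_2$ is expressed through the optimal erasure decoding rate to within $2\min\{E_1,E_2\}$. The converse proofs build a transmission code out of random samples from the identification encoder.
\end{abstract}

\section{Introduction}

\subsection{Background}
A decoder that may declare an erasure has two error probabilities: the total error probability and the undetected error probability. Forney \cite{Forney} studied their exponents, and Tan and Moulin \cite{TM} treated the case in which both are fixed. Hayashi and Tan \cite{HT} examined the regimes in between, where the two probabilities naturally live on different scales. If the logarithm of the code size is $nC-an^{1-t}$, where $0<t<1/2$ and $0<b<a$, their codes have undetected error about $\exp(-bn^{1-t})$ and total error about $\exp(-(a-b)^2n^{1-2t}/(2V))$. In the \emph{mixed} regime $t=1/2$, the total error tends to a constant. They proved that this tradeoff is exact for the uniform random ensemble on additive channels.

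Identification via channels \cite{AD} also has two error probabilities. Here the receiver picks a message $j$ and only asks whether $j$ was sent. It may \emph{miss} $j$, with probability at most $\eps$, or \emph{falsely accept} $j$, with probability at most $\delta$. With randomized encoding, the number $N$ of messages grows doubly exponentially, and the largest achievable value of $\frac1n\log\log N$ is the capacity $C$ \cite{AD,HV92}.

The dependence of $N$ on the two errors is only partly understood. The closest results known to us are the following.
\begin{itemize}
\item Ahlswede and Dueck \cite{AD} considered $\eps=e^{-nE_1}$ and $\delta=e^{-nE_2}$. At rate $R$, their codes attain the sphere-packing exponent of rate $R+2E_2$ as $E_1$. They also showed that $R+2E_2\le C$ is necessary when $E_1>0$.
\item Ahlswede, Cai and Zhang \cite{ACZ} showed that for $\eps=0$ and $\delta\to0$ the identification capacity is the zero-undetected-error capacity.
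\item Watanabe \cite{Watanabe} found the second-order rate for fixed $\eps$ and vanishing $\delta$. His converse involves $\eps+\delta$ and develops the channel resolvability approach of \cite{HV93,Steinberg,Hayashi06}. Second-order results have since been obtained for Gaussian channels \cite{Liu} and for channels with feedback \cite{Mross}.
\end{itemize}
These results do not give the second-order cost of a subexponentially small $\delta$, nor the cost of a very small but positive $\eps$. We show that both are governed by erasure decoding.

\subsection{Main Contributions}
First, we prove non-asymptotic reductions in both directions between identification and erasure decoding, for every finite channel (Theorem~\ref{thm:main}). Let $M^*(\lambda,u)$ be the largest size of a code with total error $\lambda$ and undetected error $u$. Informally, the theorem says that
\begin{equation}
\log\log N^*(\eps,\delta)\approx\log M^*(\eps+\delta,\eps)-2\log\frac1\delta. \label{eq:informal}
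\end{equation}
Apart from logarithmic terms, the uncertainty in \eqref{eq:informal} is $2\log\frac{1}{\eps+\delta}$. It depends only on the \emph{larger} error, so the result is sharpest when the errors are asymmetric.

Second, we evaluate \eqref{eq:informal} for discrete memoryless channels with positive dispersion (Theorem~\ref{thm:asym}). If all transition probabilities are positive, one expansion covers all constant or subexponentially decaying error pairs whose sum is bounded away from one. Each nat of $\log(1/\delta)$ costs two nats of $\log\log N$, and each nat of $\log(1/\eps)$ costs one. Positivity is not needed when the errors are fixed or when $\delta\le\eps$. It cannot be dropped in general, since on the binary erasure channel the term $\log(1/\eps)$ is absent.

Third, we treat exponentially small errors (Theorem~\ref{thm:exp}). For every discrete memoryless channel, the optimal identification rate is determined by the optimal erasure decoding rate to within $2\min\{E_1,E_2\}$. For positive channels with positive dispersion, we obtain its leading behavior near capacity explicitly. We do not determine the whole exponent region exactly.

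\subsection{Paper Organization}
Section~\ref{sec:setting} defines the two coding problems. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} lists open questions. The appendices contain the facts about erasure codes that the proofs require.

\section{Notation and Problem Setting}\label{sec:setting}

\subsection{Notation}
Logarithms are natural, $[s]=\{1,\ldots,s\}$, and $[z]^+=\max\{z,0\}$. The standard Gaussian distribution function is $\Phi$. A channel $W:\X\to\Y$ has finite alphabets with $|\X|\ge2$. An input distribution $P$ induces the output distribution $PW$. For a distribution $Q$ and a function $g$ on $\Y$, we write $Q(g)=\sum_yQ(y)g(y)$.

\subsection{Discrete Memoryless Channels (DMCs)}
We denote $n$ memoryless uses of $W$ by $W^n$ and the capacity by $C$. Let $V_{\min}$ and $V_{\max}$ be the minimum and maximum of
\[
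\sum_xP(x)\Var_{Y\sim W(\cdot|x)}\Big[\log\frac{W(Y|x)}{PW(Y)}\Big]
\]
over the capacity-achieving $P$. Put $V_\lambda=V_{\min}$ for $\lambda<1/2$ and $V_\lambda=V_{\max}$ otherwise.

We call $W$ \emph{positive} if $W(y|x)>0$ for all $x,y$. We call it \emph{factorizable} if there are functions $A$ and $A'$ such that $W(y|x)=A(x)A'(y)$ whenever $W(y|x)>0$ \cite{CN}. The binary erasure channel and the Z-channel are factorizable.

\subsection{Channel Coding with the Erasure Option}
An \emph{erasure code} of size $M$ consists of codewords $x_1,\ldots,x_M$, not necessarily distinct, and disjoint sets $\D_1,\ldots,\D_M\subset\Y$. The remaining outputs form the erasure set $\D_0$. The total and undetected error probabilities are
\[
\Pt=1-\frac1M\sum_{m=1}^MW(\D_m|x_m),\qquad
\Pu=\frac1M\sum_{m=1}^M\ \sum_{m'\in[M]\setminus\{m\}}W(\D_{m'}|x_m).
\]
Let $M^*(\lambda,u)$ be the largest $M$ for which $\Pt\le\lambda$ and $\Pu\le u$ are possible. It is infinite for $\lambda\ge1$. The optimal size of an ordinary code is $M^*(\lambda):=M^*(\lambda,1)$.

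\subsection{Identification Codes}
An \emph{$(N,\eps,\delta)$ identification code} consists of input distributions $P_j$ and tests $g_j:\Y\to[0,1]$, $j\in[N]$, such that
\[
P_jW(1-g_j)\le\eps\quad\text{for all }j,\qquad P_jW(g_i)\le\delta\quad\text{for all }i\ne j.
\]
The largest possible $N$ is $N^*(\eps,\delta)$. For the channel $W^n$ we write $N_n^*$ and $M_n^*$. We allow randomized tests. Remark~\ref{rem:det} shows that the results for DMCs also hold with the usual deterministic tests.

\section{Main Results}\label{sec:results}

\subsection{Non-Asymptotic Reductions}

\begin{theorem}[Identification and Erasure Decoding]\label{thm:main}
Let $W$ be any finite channel. Let $\eps\ge0$, $\delta>0$, $\lambda:=\eps+\delta<1$ and $0<\eta\le1/20$. Then
\begin{align}
\log N^*(\eps,\delta)&\ge\frac{\eta^4}{32}\,\delta^2\,M^*\big((1-\eta)\lambda,(1-\eta)\eps\big)-2\log\frac5\eta,\label{eq:direct}\\
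\log N^*(\eps,\delta)&\le\frac{20\log|\X|}{\eta^5}\Big(\frac\delta\lambda\Big)^2M^*\big((1+7\eta)\lambda,\eps\big)+\log\frac{|\X|}{\eta\delta}.\label{eq:converse}
\end{align}
\end{theorem}

The direct part is proved in Section~\ref{sec:pf-direct}. It uses the random subset construction of \cite{AD,HV92}, together with the following observation. After an erasure, the receiver is free to accept or to reject, so the erasure probability can be divided between $\eps$ and $\delta$. Only the undetected errors must be charged to $\eps$.

The converse shows that no other identification code does substantially better. It rests on two lemmas. In both we are given an $(N,\eps,\delta)$ identification code, with parameters as in Theorem~\ref{thm:main}, for which
\begin{equation}
s:=\Big\lfloor\frac{\log(\eta\delta N)}{\log|\X|}\Big\rfloor\ge1.\label{eq:s}
\end{equation}

\begin{lemma}[Rare Misses]\label{lem:miss}
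$M^*((1+6\eta)\lambda,\eps)\ge\frac12\eta^4s$.
\end{lemma}

\begin{lemma}[Rare False Acceptances]\label{lem:false}
$M^*((1+5\eta)\lambda)\ge\frac12\eta^4(\lambda/\delta)^2s$.
\end{lemma}

The first lemma turns a small miss probability into an equally small undetected error probability. The second turns a small false acceptance probability into a larger code. They are proved in Sections~\ref{sec:pf-miss} and~\ref{sec:pf-false}. Taking $\eps=0$ and letting $\delta$ vanish slowly in Theorem~\ref{thm:main} recovers the capacity theorem of \cite{ACZ}.

\subsection{Second-Order Asymptotics}

\begin{theorem}[Asymptotic Expansion]\label{thm:asym}
Let $W$ be a DMC with $V_{\min}>0$. Let $\eps_n\ge0$, $\delta_n>0$ and $\lambda_n=\eps_n+\delta_n$ satisfy
\[
\limsup_{n\to\infty}\lambda_n<1,\qquad\log\frac1{\lambda_n}=o(n),\qquad\limsup_{n\to\infty}\frac2n\log\frac1{\delta_n}<C.
\]
Put $\psi_n=nC+\sqrt{nV_{\lambda_n}}\,\Phi^{-1}(\lambda_n)$ and $r_n=\sqrt{n\log(e/\lambda_n)}$.
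\begin{enumerate}
\item[(i)] If $W$ is positive and $\log(1/\eps_n)=o(n)$, then
\begin{equation}
\log\log N_n^*(\eps_n,\delta_n)=\psi_n-\log\frac1{\eps_n}-2\log\frac1{\delta_n}+o\Big(r_n+\log\frac1{\eps_n}\Big).\label{eq:law}
\end{equation}
\item[(ii)] If $\log(1/\eps_n)=o(r_n)$, or if $W$ is factorizable, then
\begin{equation}
\log\log N_n^*(\eps_n,\delta_n)=\psi_n-2\log\frac1{\delta_n}+o(r_n).\label{eq:law2}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-asym}. The condition $\log(1/\eps_n)=o(r_n)$ holds whenever $\delta_n\le\eps_n$. It also holds for fixed $\eps,\delta>0$, and the second-order rate is then $\sqrt{V_{\eps+\delta}}\,\Phi^{-1}(\eps+\delta)$. Thus the dependence on $\eps+\delta$ in the converse of \cite{Watanabe} is attained.

The next two corollaries specialize the theorem to the regimes of \cite{HT}. In both, $V_{\min}>0$, $b>0$, and the number of messages is $N_n=\lceil\exp\exp(nC-an^{1-t})\rceil$. Let $\eps_n^*$ be the least miss probability when the false acceptance probability is at most $\exp(-bn^{1-t})$. Let $\delta_n^*$ be the least false acceptance probability when the miss probability is at most $\exp(-bn^{1-t})$.

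\begin{corollary}[Moderate Deviations Regime]\label{cor:md}
Let $0<t<1/2$. Then
\begin{align*}
\lim_{n\to\infty}-\frac{\log\eps_n^*}{n^{1-2t}}&=\frac{(a-2b)^2}{2V_{\min}}&&\text{if }a>2b,\\
\lim_{n\to\infty}-\frac{\log\delta_n^*}{n^{1-2t}}&=\frac{(a-b)^2}{2V_{\min}}&&\text{if $a>b$ and $W$ is positive.}
\end{align*}
\end{corollary}

\begin{corollary}[Mixed Regime]\label{cor:mixed}
Let $t=1/2$ and $a\in\mathbb{R}$. Then
\[
\lim_{n\to\infty}\eps_n^*=\Phi\Big(\frac{2b-a}{\sqrt V}\Big),\qquad\text{and, if $W$ is positive,}\qquad
\lim_{n\to\infty}\delta_n^*=\Phi\Big(\frac{b-a}{\sqrt V}\Big).
\]
In each formula, $V=V_{\min}$ if the numerator is negative and $V=V_{\max}$ otherwise.
\end{corollary}

The code produced by Lemma~\ref{lem:miss} inherits its structure from an arbitrary identification code. The ensemble converse of \cite{HT} therefore does not apply to it. To prove \eqref{eq:law} we use the following bound for arbitrary codes, which is proved in Appendix~\ref{app:price}.

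\begin{lemma}[Exchanging Undetected Error for Rate]\label{lem:price}
Let $W$ be positive with $C>0$, and let $0<\kappa<1$. There is $c=c(W,\kappa)>0$ with the following property. If $n\ge2$, $0<\lambda<1$, $c^{-1}\log(n/\lambda)\le B\le cn$ and $M_n^*(\lambda,e^{-B})\ge e^{nC/2}$, then
\[
\log M_n^*(\lambda,e^{-B})\le\log M_n^*\big((1+1/n)\lambda\big)-(1-\kappa)B.
\]
\end{lemma}

\subsection{Error Exponents}
We say that a sequence $p_n$ \emph{has exponent} $E\ge0$ if $p_n\to0$ and $\liminf-\frac1n\log p_n\ge E$. In particular, exponent zero only requires the sequence to vanish.

Let $R_{\mathrm{id}}(E_1,E_2)$ be the supremum of $[\liminf\frac1n\log\log N_n]^+$ over sequences of identification codes whose miss and false acceptance probabilities have exponents $E_1$ and $E_2$. Let $R_{\mathrm{er}}(E_{\mathrm t},E_{\mathrm u})$ be the supremum of $\liminf\frac1n\log M_n$ over sequences of erasure codes whose total and undetected error probabilities have exponents $E_{\mathrm t}$ and $E_{\mathrm u}$.

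\begin{theorem}[Error Exponents]\label{thm:exp}
Let $E_1,E_2\in[0,\infty)$ and $E=\min\{E_1,E_2\}$.
\begin{enumerate}
\item[(i)] For every DMC,
\[
\big[R_{\mathrm{er}}(E,E_1)-2E_2\big]^+\le R_{\mathrm{id}}(E_1,E_2)\le\big[R_{\mathrm{er}}(E,E_1)-2E_2+2E\big]^+.
\]
\item[(ii)] If $W$ is positive and $V_{\min}>0$, then, as $E_1$ and $E_2$ tend to zero through positive values,
\[
R_{\mathrm{id}}(E_1,E_2)=C-\sqrt{2V_{\min}E}-E_1-2E_2+o(\sqrt E+E_1).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-exp}. The bounds in (i) coincide when $E=0$. For $E_1=0$ they give the line $R+2E_2=C$ of \cite{AD}. For $E_2=0$ they give $R_{\mathrm{id}}(E_1,0)=R_{\mathrm{er}}(0,E_1)$. Hence, when false acceptances need only vanish, the tradeoff between rate and miss exponent is exactly that of Forney's decision feedback problem, optimized over all codes.

Under the assumptions of (ii), the miss exponent attained in \cite{AD} is $O((C-R)^2)$. If $E_2=o((C-R)^2)$, part (ii) shows that the optimal miss exponent is $(1+o(1))(C-R)$.

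\section{Proofs of the Main Results}\label{sec:proofs}

We use the following fact several times. Choose a uniformly random subset of $[M]$ of size $\lceil\rho M\rceil$, where $0<\rho\le1$ and $M\ge2$. Given that it contains $m$, it contains any other fixed element with probability
\begin{equation}
\frac{\lceil\rho M\rceil-1}{M-1}\le2\rho.\label{eq:subset}
\end{equation}
Lemmas~\ref{lem:derand} and~\ref{lem:sub}, on derandomization and subcodes, are in Appendix~\ref{app:aux}.

\subsection{Proof of the Direct Part of Theorem~\ref{thm:main}}\label{sec:pf-direct}
Take an erasure code of size $M$ with $\Pt\le(1-\eta)\lambda$ and $\Pu\le(1-\eta)\eps$. Let $Q$ be its average output distribution, and let $p_0=Q(\D_0)=\Pt-\Pu$. Choose $\theta\in[0,1]$ with $\theta p_0=\min\{p_0,(1-\eta)\delta\}$. Then
\begin{equation}
\theta p_0\le(1-\eta)\delta,\qquad\Pt-\theta p_0\le(1-\eta)\eps.\label{eq:split}
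\end{equation}
Let $r=\lfloor\eta^2\delta M/4\rfloor$. If $r=0$, the right side of \eqref{eq:direct} is negative, so assume $r\ge1$.

Draw a list $L=(m_1,\ldots,m_r)$ of independent uniform elements of $[M]$. Let $P_L$ be the empirical distribution of $x_{m_1},\ldots,x_{m_r}$, and put
\[
\mathcal U_L=\bigcup_{k=1}^r\D_{m_k},\qquad g_L=\one_{\mathcal U_L}+\theta\one_{\D_0}.
\]
Since $g_L\ge\one_{\D_{m_k}}+\theta\one_{\D_0}$ for each $k$, we have $\E[P_LW(1-g_L)]\le\Pt-\theta p_0\le(1-\eta)\eps$. Also $\E[Q(\mathcal U_L)]\le r/M\le\eta^2\delta/4$. Call $L$ \emph{good} if $P_LW(1-g_L)\le\eps$ and $Q(\mathcal U_L)\le\eta\delta/2$. By Markov's inequality, $L$ is good with probability at least $\eta-\eta/2=\eta/2$.

Fix a good $L$, and let $L'$ be an independent list. Then $P_{L'}W(g_L)$ is an average of $r$ i.i.d.\ variables in $[0,1]$ with mean $Q(g_L)\le(1-\eta/2)\delta$. The binary divergence satisfies $d(\delta\|p)\ge(\delta-p)^2/(2\delta)$ for $p\le\delta$, so the Chernoff bound gives
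\[
\Pr\big(P_{L'}W(g_L)>\delta\big)\le q:=\exp(-r\eta^2\delta/8).
\]

Now draw $N'=\lceil\eta/(4q)\rceil$ independent lists. Keep a list $L$ if it is good and $P_{L'}W(g_L)\le\delta$ for all the other lists $L'$. The lists that are kept form an identification code with errors $(\eps,\delta)$. Their expected number is at least $N'(\eta/2-(N'-1)q)\ge\eta^2/(16q)$. Therefore
\[
\log N^*(\eps,\delta)\ge\frac{r\eta^2\delta}8-2\log\frac4\eta\ge\frac{\eta^4\delta^2M}{32}-2\log\frac5\eta.
\]
This proves \eqref{eq:direct}.\hfill$\square$

\subsection{Sampling from an Identification Code}\label{sec:sampling}
Both converse lemmas use the same experiment. Let $J$ be uniform on $[N]$. Given $J$, let $(X_m,Y_m)$, $m\in[s]$, be i.i.d.\ with law $P_J(x)W(y|x)$. Put
\[
\bar\delta=(1+\eta)\delta,\qquad\bar\lambda=\eps+\bar\delta\le(1+\eta)\lambda.
\]

For $A\subset[s]$, write $X_A=(X_m)_{m\in A}$. Let $J_A$ be drawn, using fresh randomness, from the posterior law of $J$ given $X_A$. The samples are too few to reveal $J$. Indeed, $\Pr(J=j,X_A=x_A)\le1/N$, and so by \eqref{eq:s}
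\begin{equation}
\Pr(J_A=J)\le\sum_{x_A}\sum_j\frac1N\Pr(J=j\,|\,X_A=x_A)\le\frac{|\X|^s}N\le\eta\delta.\label{eq:guess}
\end{equation}

Define the averaged test $Z_A(y)=\E[g_J(y)\,|\,X_A]$. It detects whether a sample belongs to $A$:
\begin{align}
\E[1-Z_A(Y_m)]&\le\eps&&\text{if }m\in A,\label{eq:in}\\
\E[Z_A(Y_m)]&\le\bar\delta&&\text{if }m\notin A.\label{eq:out}
\end{align}
If $m\in A$, then $Y_m$ and $J$ are independent given $X_A$. Hence $\E[Z_A(Y_m)]=\E[g_J(Y_m)]\ge1-\eps$, which is \eqref{eq:in}. If $m\notin A$, then $\E[Z_A(Y_m)]=\E[g_{J_A}(Y_m)]$, and $Y_m$ has law $P_JW$ given $(J,J_A)$. The expectation is thus at most $\delta+\Pr(J_A=J)$, which gives \eqref{eq:out}.

\subsection{Proof of Lemma~\ref{lem:miss}}\label{sec:pf-miss}
The case $s=1$ is trivial, so let $s\ge2$. We use $X_1,\ldots,X_s$ as a random codebook. The decoder will look for the codeword whose presence in $A$ most increases $Z_A(y)$.

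\emph{Step 1 (Scores).} Fix the codebook and $y$, and let $\E_A$ denote the average over all subsets $A$ of $[s]$. Define
\begin{align*}
\sigma_m(y)&=\E_A[Z_A(y)\,|\,m\in A]-\E_A[Z_A(y)\,|\,m\notin A],\\
a_m(y)&=\E_A[1-Z_A(y)\,|\,m\in A]\ge0.
\end{align*}
Let $\chi_m(A)$ be $1$ if $m\in A$ and $-1$ otherwise. These functions are orthonormal, have mean zero, and satisfy $\sigma_m=2\E_A[Z_A\chi_m]$. Since $0\le Z_A\le1$, Bessel's inequality yields
\begin{equation}
\sum_m\sigma_m(y)^2\le4\Var_A[Z_A(y)]\le1.\label{eq:bessel}
\end{equation}
This is the standard bound on first-level Fourier coefficients \cite{ODonnell}. Moreover, $a_m=1-\E_A[Z_A]-\sigma_m/2$, so
\begin{equation}
a_m(y)-a_{m'}(y)=\tfrac12\big(\sigma_{m'}(y)-\sigma_m(y)\big).\label{eq:diff}
\end{equation}
Averaging \eqref{eq:in} and \eqref{eq:out} over $A$ gives
\begin{equation}
\E[1-\sigma_m(Y_m)]\le\bar\lambda,\qquad\E[a_m(Y_m)]\le\eps.\label{eq:means}
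\end{equation}

\emph{Step 2 (The code).} Let $\rho=\eta^4/2$, and retain an independent, uniformly random set $\mathcal S\subset[s]$ of $\lceil\rho s\rceil$ messages. On receiving $y$, the decoder outputs $m\in\mathcal S$ if
\[
\sigma_m(y)>2\eta\qquad\text{and}\qquad\sigma_{m'}(y)\le\sigma_m(y)/2\quad\text{for all }m'\in\mathcal S\setminus\{m\}.
\]
At most one message qualifies. If none does, the decoder erases. Below, $m$ is the transmitted message and all scores are evaluated at $Y_m$.

\emph{Step 3 (Total error).} Since $1-\sigma_m\ge0$, Markov's inequality and \eqref{eq:means} give $\Pr(\sigma_m\le2\eta)\le\bar\lambda/(1-2\eta)$. If $\sigma_m>2\eta$, an error requires another $m'\in\mathcal S$ with $\sigma_{m'}>\sigma_m/2>\eta$. By \eqref{eq:bessel}, this forces $\sigma_m<0.9$, an event of probability at most $10\bar\lambda$. Again by \eqref{eq:bessel}, there are at most $\eta^{-2}$ candidates $m'$. By \eqref{eq:subset}, each is retained with probability at most $2\rho$. Thus
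\[
\E[\Pt]\le\bar\lambda\Big(\frac1{1-2\eta}+10\eta^2\Big).
\]

\emph{Step 4 (Undetected error).} Suppose that the decoder outputs $m'\ne m$. Then \eqref{eq:diff} implies $a_m\ge\sigma_{m'}/4>\eta/2$. By \eqref{eq:means}, this has probability at most $2\eps/\eta$. In addition, one of the at most $1/(4\eta^2)$ other messages with score above $2\eta$ must be retained. Thus
\[
\E[\Pu]\le\frac{2\eps}\eta\cdot\frac{2\rho}{4\eta^2}=\frac{\eta\eps}2.
\]

By Lemma~\ref{lem:derand}, some realization has $\Pu\le\eps$ and
\[
\Pt\le(1+\eta)^2\Big(\frac1{1-2\eta}+10\eta^2\Big)\lambda\le(1+6\eta)\lambda,
\]
where we used $\eta\le1/20$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:false}}\label{sec:pf-false}
We condition on a random number of samples, so that one further sample has little effect on the posterior. This device is known as pinning or correlation rounding \cite{Montanari,RT}.

\emph{Step 1 (A martingale of small norm).} Write $p_j=P_jW$. In the Hilbert space $L^2(\Y\times(0,\infty))$, with counting and Lebesgue measure, define
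\[
\varphi_j(y,v)=g_j(y)\one\{v<p_j(y)\}.
\]
Then $\langle\varphi_i,\varphi_j\rangle=\sum_yg_i(y)g_j(y)\min\{p_i(y),p_j(y)\}$. This is at most $\delta$ for $i\ne j$ and at most $1$ for $i=j$. By \eqref{eq:guess}, the martingale $F_k=\E[\varphi_J\,|\,X_{[k]}]$ satisfies
\[
\E\|F_s\|^2=\E\langle\varphi_J,\varphi_{J_{[s]}}\rangle\le\bar\delta.
\]
Its increments are orthogonal. If $K$ is independent and uniform on $\{0,\ldots,s-1\}$, we therefore have
\begin{equation}
\E\|F_{K+1}-F_K\|^2\le\bar\delta/s.\label{eq:incr}
\end{equation}

\emph{Step 2 (A decoding rule).} Put $U=(K,X_{[K]})$ and $(X,Y)=(X_{K+1},Y_{K+1})$. Let $\mu_u$ be the law of $X$ given $U=u$, and let $q_u=\mu_uW$. With $\Gamma=\eta\lambda/\bar\delta$, define
\begin{align*}
z_u(y)&=\E[g_J(y)\,|\,U=u],\\
z_u^+(x,y)&=\E\big[g_J(y)\one\{p_J(y)\ge\Gamma q_u(y)\}\,\big|\,U=u,X=x\big],\\
\mathcal L_u&=\{(x,y):z_u^+(x,y)-z_u(y)>\eta\},
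\end{align*}
where $x$ ranges over the support of $\mu_u$.

\emph{Step 3 (Independent pairs rarely pass).} For $0<v<\Gamma q_U(y)$, we have $F_{K+1}(y,v)\ge z_U^+(X,y)$ and $F_K(y,v)\le z_U(y)$. Consequently
\[
\|F_{K+1}-F_K\|^2\ge\eta^2\Gamma\sum_yq_U(y)\one\{(X,y)\in\mathcal L_U\}.
\]
Taking expectations and using \eqref{eq:incr},
\begin{equation}
\E\big[(\mu_U\times q_U)(\mathcal L_U)\big]\le\frac{\bar\delta}{\eta^2\Gamma s}=\frac{\bar\delta^2}{\eta^3\lambda s}.\label{eq:prod}
\end{equation}

\emph{Step 4 (The true pair usually passes).} By \eqref{eq:out}, $\E[z_U(Y)]\le\bar\delta$. The output $Y$ is independent of $J$ given $(U,X)$, and it has law $p_J$ given $(U,J)$. Hence
\begin{align*}
\E[1-z_U^+(X,Y)]&\le\eps+\E\sum_yp_J(y)g_J(y)\one\{p_J(y)<\Gamma q_U(y)\}\\
&\le\eps+\Gamma\,\E\sum_yq_U(y)g_J(y)\\
&=\eps+\Gamma\,\E[z_U(Y)]\le\eps+\eta\lambda.
\end{align*}
The nonnegative variable $1-z_U^+(X,Y)+z_U(Y)$ thus has mean at most $(1+2\eta)\lambda$. By Markov's inequality,
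\begin{equation}
\Pr\big((X,Y)\notin\mathcal L_U\big)\le\frac{1+2\eta}{1-\eta}\,\lambda.\label{eq:joint}
\end{equation}

\emph{Step 5 (Random coding).} Draw $U$, and then draw $M=\lceil\eta^4(\lambda/\bar\delta)^2s\rceil$ codewords independently from $\mu_U$. Decode to $m$ if it is the only message with $(x_m,y)\in\mathcal L_U$. By \eqref{eq:prod}, \eqref{eq:joint} and the union bound, the expected total error is at most
\[
\frac{1+2\eta}{1-\eta}\,\lambda+(M-1)\frac{\bar\delta^2}{\eta^3\lambda s}\le(1+5\eta)\lambda.
\]
Since $\bar\delta^2\le2\delta^2$, the lemma follows.\hfill$\square$

\subsection{Proof of the Converse Part of Theorem~\ref{thm:main}}
Take an $(N,\eps,\delta)$ identification code, and let $s$ be the integer in \eqref{eq:s}. Then $\log N\le s\log|\X|+\log(|\X|/(\eta\delta))$. It is therefore enough to show, for $s\ge1$, that
\begin{equation}
M^*\big((1+7\eta)\lambda,\eps\big)\ge\frac{\eta^5}{20}\Big(\frac\lambda\delta\Big)^2s.\label{eq:goal}
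\end{equation}
We may assume $(1+7\eta)\lambda<1$. If $\eps\le\delta$, then $\lambda/\delta\le2$, and \eqref{eq:goal} follows from Lemma~\ref{lem:miss}.

If $\delta<\eps$, apply Lemma~\ref{lem:sub}(a) with $\rho=\eta/10$ to the code of Lemma~\ref{lem:false}. The total error becomes at most $(1+\eta)(1+5\eta)\lambda\le(1+7\eta)\lambda$. The undetected error is at most $0.4(1+5\eta)\lambda\le\lambda/2\le\eps$. The size is at least the right side of \eqref{eq:goal}.\hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:asym} and Corollaries~\ref{cor:md} and~\ref{cor:mixed}}\label{sec:pf-asym}
The assumptions imply $C>0$, $r_n=o(n)$ and $\log(n/\lambda_n)=o(r_n)$. We take $\eta=1/n$ throughout.

\emph{Step 1 (Ordinary codes).} We use two published results for DMCs with $V_{\min}>0$.
\begin{itemize}
\item For fixed $\lambda\in(0,1)$, $\log M_n^*(\lambda)=nC+\sqrt{nV_\lambda}\,\Phi^{-1}(\lambda)+o(\sqrt n)$ \cite{Strassen,Hayashi09,PPV}.
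\item If $\xi_n>0$, $\xi_n\to0$ and $n\xi_n^2\to\infty$, the least average error probability at rate $C-\xi_n$ is $\exp(-(1+o(1))n\xi_n^2/(2V_{\min}))$ \cite{AW,PV}.
\end{itemize}
Together they imply that
\begin{equation}
\log M_n^*(\lambda_n')=\psi_n+o(r_n)\qquad\text{whenever }\lambda_n'/\lambda_n\to1.\label{eq:ord}
\end{equation}
It suffices to check this on subsequences along which $\lambda_n$ converges. If the limit is positive, use the first result, the monotonicity of $M_n^*$, and the continuity of $\lambda\mapsto\sqrt{V_\lambda}\,\Phi^{-1}(\lambda)$. If the limit is zero, use the second result with $n\xi_n=(1\pm\kappa)\sqrt{2nV_{\min}\log(1/\lambda_n)}$ for small $\kappa>0$, and recall that $\Phi^{-1}(\lambda)\sim-\sqrt{2\log(1/\lambda)}$ as $\lambda\to0$.

\emph{Step 2 (Erasure codes).} Let $\lambda_n'/\lambda_n\to1$ and $\eps_n/2\le\eps_n'\le\eps_n$. Put $B_n=\log(1/\eps_n')$ and $L_n=\log M_n^*(\lambda_n',\eps_n')$. Lemma~\ref{lem:sub}(a) with $\rho=\eps_n'/(4n)$, together with \eqref{eq:ord}, gives
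\begin{equation}
\psi_n-B_n-o(r_n)\le L_n\le\psi_n+o(r_n).\label{eq:sand}
\end{equation}
The lower bound is vacuous if $\eps_n=0$.

If $B_n=o(r_n)$, then \eqref{eq:sand} gives $L_n=\psi_n+o(r_n)$. If $W$ is factorizable, the same conclusion follows from Lemma~\ref{lem:sub}(b) and \eqref{eq:ord}.

Now assume the hypotheses of (i), and fix $\kappa\in(0,1)$. We claim that
\[
L_n\le\psi_n-(1-\kappa)B_n+o(r_n).
\]
For those $n$ with $B_n<c^{-1}\log(n/\lambda_n')$, we have $B_n=o(r_n)$, and \eqref{eq:sand} suffices. For the other large $n$, we have $B_n\le cn$, and $L_n\ge nC/2$ by \eqref{eq:sand}. Lemma~\ref{lem:price} and \eqref{eq:ord} then give the claim. Since $\kappa$ is arbitrary, $L_n=\psi_n-B_n+o(r_n+B_n)$.

\emph{Step 3 (Identification codes).} Apply Theorem~\ref{thm:main} to $W^n$. By Step 2, both values of $M^*$ that appear there are $e^{nC-o(n)}$. By the assumption on $\delta_n$, the first terms of \eqref{eq:direct} and \eqref{eq:converse} grow exponentially, whereas the additive terms are $O(n)$. After taking logarithms, each bound has the form
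\[
L_n-2\log(1/\delta_n)+O\big(\log(n/\lambda_n)\big)
\]
for sequences $\lambda_n',\eps_n'$ as in Step 2. This proves \eqref{eq:law} and \eqref{eq:law2}.

\emph{Step 4 (The corollaries).} Let $0<t<1/2$ and $\beta>0$. For $\delta_n=\exp(-bn^{1-t})$ and $\eps_n=\exp(-\beta n^{1-2t})$, formula \eqref{eq:law2} gives
\[
\log\log N_n^*=nC-\big(\sqrt{2V_{\min}\beta}+2b+o(1)\big)n^{1-t}.
\]
So $N_n$ messages are eventually possible if $\sqrt{2V_{\min}\beta}<a-2b$, and eventually impossible if the inequality is reversed. When the two errors are interchanged, \eqref{eq:law} gives the same formula with $b$ in place of $2b$. This proves Corollary~\ref{cor:md}.

For $t=1/2$, let the larger error be a constant $p\in(0,1)$. The term $\sqrt{2V_{\min}\beta}$ is then replaced by $-\sqrt{V_p}\,\Phi^{-1}(p)$, and Corollary~\ref{cor:mixed} follows in the same way.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:pf-exp}
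\emph{Part (i).} If $p_n$ has exponent $E'$, then $\max\{p_n,e^{-nE'}/n\}$ still vanishes and equals $e^{-nE'+o(n)}$. We enlarge all error bounds in this way and take $\eta=1/20$.

Consider identification codes of rate $R>0$. We have $\delta_n/\lambda_n=e^{-n(E_2-E)+o(n)}$, and the last term of \eqref{eq:converse} is $O(n)$. Hence \eqref{eq:converse} gives $R_{\mathrm{er}}(E,E_1)\ge R+2(E_2-E)$, which is the upper bound.

For the lower bound, consider erasure codes whose total and undetected errors are bounded by vanishing sequences $t_n=e^{-nE+o(n)}$ and $u_n=e^{-nE_1+o(n)}$. If $E_1\le E_2$, apply \eqref{eq:direct} with $\eps_n=2t_n$ and $\delta_n=e^{-nE_2}/n$. Otherwise, apply it with $\eps_n=2u_n$ and $\delta_n=2t_n$. In both cases the rate decreases by $2E_2$.

\emph{Part (ii).} Take any sequence of positive pairs $(E_1,E_2)$ tending to zero. Index it by $k\ge2$, and put $\tau=E/k$. Since the reliability function is positive below capacity, part (i) shows that $R_{\mathrm{id}}(E_1,E_2)>0$ for large $k$. For such $k$, the definition of $R_{\mathrm{id}}$ gives
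\begin{align*}
\tfrac1n\log\log N_n^*\big(e^{-nE_1},e^{-nE_2}\big)&\le R_{\mathrm{id}}(E_1,E_2)+\tau&&\text{for infinitely many }n,\\
\tfrac1n\log\log N_n^*\big(e^{-n(E_1-\tau)},e^{-n(E_2-\tau)}\big)&\ge R_{\mathrm{id}}(E_1,E_2)-\tau&&\text{for all large }n.
\end{align*}
Choose increasing blocklengths $n_k$ that satisfy both inequalities and $n_kE\ge k$. The proof of Theorem~\ref{thm:asym} is valid along any subsequence of blocklengths. Along $n_k$, it shows that both left sides equal $C-\sqrt{2V_{\min}E}-E_1-2E_2+o(\sqrt E+E_1)$.\hfill$\square$

\begin{remark}[Deterministic Tests]\label{rem:det}
The tests of Section~\ref{sec:pf-direct} are random only through $\theta$, and only \eqref{eq:split} is required of $\theta$. For Theorem~\ref{thm:exp}(i), we may take $\theta=0$ if $E_1\le E_2$ and $\theta=1$ otherwise.

For Theorem~\ref{thm:asym} and its consequences, start from a code with $\Pt\le(1-2\eta)\lambda$, where $\eta=1/n$. Since $V_{\min}>0$, some input letter has a nondeterministic output. Append $O(\log(n/\lambda))$ copies of it to every codeword, so that every atom of $Q$ is at most $\eta\lambda$. If $p_0\le(1-\eta)\delta$, take $\theta=1$. Otherwise, replace $\theta\one_{\D_0}$ by the indicator of a subset of $\D_0$ whose $Q$-probability lies in $[(1-\eta)\delta-\eta\lambda,(1-\eta)\delta]$. Then \eqref{eq:split} holds with this probability in place of $\theta p_0$. The extra channel uses cost $o(r_n)$ nats.
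\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}
We have related identification over any finite channel to erasure decoding over the same channel. The miss probability corresponds to the undetected error, and the sum of the two identification errors corresponds to the total error. For positive DMCs with positive dispersion, this gives the leading backoff from capacity for all constant or subexponential errors whose sum is bounded away from one.

The following questions remain open.
\begin{enumerate}
\item The bounds of Theorem~\ref{thm:exp}(i) differ by up to $2\min\{E_1,E_2\}$. Closing the gap requires an understanding of how rare outputs can be used for partial identification.
\item For DMCs that are neither positive nor factorizable, Theorem~\ref{thm:main} reduces the cost of a rare miss to the cost of a rare undetected error. We have not evaluated the latter.
\item The input alphabet enters the converse only through \eqref{eq:guess}. A substitute for this estimate would extend the reductions to Gaussian channels.
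\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}
We degrade the channel slightly, bound the undetected error of the degraded channel from below, and then change measure. The lower bound uses the positive semidefiniteness of the standard noise operator on a product space \cite{ODonnell}.

Let $w=\min_{x,y}W(y|x)$, $\alpha=\kappa/6$ and $h_0=wC/16$. Choose
\[
c\le\min\{C/8,\ h_0/2,\ \alpha^2h_0^2w^2/2\}
\]
so small that $n\ge2$ and $B\ge c^{-1}\log(n/\lambda)$ imply
\begin{equation}
2(n+1)^{|\X|}e^{-\alpha B}\le\lambda/n.\label{eq:small}
\end{equation}
Take a code of size $M=M_n^*(\lambda,e^{-B})$ with $\Pt\le\lambda$ and $\Pu\le e^{-B}$, and put $\gamma=(1-5\alpha)B$. For a word $\bx$ of type $P$, let $\ell_{\bx}(\by)=W^n(\by|\bx)/(PW)^n(\by)$. Define
\[
\mathcal G_m=\{\by\in\D_m:\ell_{\bx_m}(\by)\le Me^\gamma\},\qquad
S_P=\frac1M\sum_{m:\,\bx_m\text{ has type }P}W^n(\mathcal G_m|\bx_m).
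\]
Steps 1 to 3 show that $S_P\le e^{-\alpha B}$ for every type $P$. Suppose to the contrary that $S_P>e^{-\alpha B}$. In these steps, $m$ ranges over the messages of type $P$, and inner products are taken in $L^2((PW)^n)$. Put
\[
f_m=\frac1M\ell_{\bx_m}\one_{\mathcal G_m},\qquad f=\sum_mf_m.
\]
The $f_m$ have disjoint supports, $0\le f\le e^\gamma$, and $\langle f,1\rangle=S_P$.

\emph{Step 1 (The type is informative).} For a letter $x$, let $\ell_x=W(\cdot|x)/PW$, which takes values in $[w,1/w]$. Let $h=\sum_xP(x)\Var_{PW}[\sqrt{\ell_x}]$. The square function is $2w^{-1/2}$-Lipschitz on $[0,w^{-1/2}]$, so $\Var_{PW}[\ell_x]\le(4/w)\Var_{PW}[\sqrt{\ell_x}]$. Hence
\[
S_P^2\le\|f\|^2=\sum_m\|f_m\|^2\le\frac1M\prod_x\big(1+\Var_{PW}[\ell_x]\big)^{nP(x)}\le\frac{e^{4nh/w}}M.
\]
It follows that $4nh/w\ge nC/2-2\alpha B\ge nC/4$, that is, $h\ge h_0$.

\emph{Step 2 (A degraded channel).} Let $\tau=2B/(nh_0)\le1$. Let $T$ be the Markov operator that resamples each coordinate from $PW$, independently with probability $\tau$. It is self-adjoint and positive semidefinite, and $T1=1$. Therefore
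\begin{equation}
S_P^2\le\langle f,Tf\rangle=\sum_m\langle f_m,Tf_m\rangle+\sum_m\langle f-f_m,Tf_m\rangle.\label{eq:psd}
\end{equation}
The kernel of $T$ is nonnegative, and $f_m\le(e^\gamma\ell_{\bx_m}/M)^{1/2}$. The first sum in \eqref{eq:psd} is thus at most
\[
e^\gamma\prod_x\big(1-\tau\Var_{PW}[\sqrt{\ell_x}]\big)^{nP(x)}\le e^{\gamma-\tau nh}\le e^{-B}.
\]
Next, define $\tilde W(y|x)=(1-\tau)W(y|x)+\tau PW(y)$. Then $(PW)^n\cdot T\ell_{\bx}=\tilde W^n(\cdot|\bx)$. Let $\mathcal F_m$ be the union of the decoding sets of all messages other than $m$. Since $f-f_m\le e^\gamma\one_{\mathcal F_m}$ and $f_m\le\ell_{\bx_m}/M$, the second sum in \eqref{eq:psd} is at most $e^\gamma\tilde P$, where
\[
\tilde P=\frac1M\sum_m\tilde W^n(\mathcal F_m|\bx_m).
\]

\emph{Step 3 (Change of measure).} Under $W(\cdot|x)$, the variable $\zeta=\tilde W(Y|x)/W(Y|x)-1$ has mean zero and satisfies $|\zeta|\le\tau/w$. By Hoeffding's lemma,
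\[
\E(1+\zeta)^{1/\alpha}\le\E e^{\zeta/\alpha}\le\exp\Big(\frac{\tau^2}{2\alpha^2w^2}\Big).
\]
H\"older's inequality and the choice of $c$ now give
\[
\tilde P\le\Pu^{1-\alpha}\exp\Big(\frac{n\tau^2}{2\alpha w^2}\Big)\le e^{-(1-2\alpha)B}.
\]
Substituting in \eqref{eq:psd}, we obtain $S_P^2\le e^{-B}+e^{-3\alpha B}\le2e^{-3\alpha B}$. By \eqref{eq:small}, this is at most $e^{-2\alpha B}$, a contradiction.

\emph{Step 4 (A larger code).} We sum over the at most $(n+1)^{|\X|}$ types and add the total error. This gives
\[
\frac1M\sum_{m=1}^MW^n\big(\ell_{\bx_m}\le Me^\gamma\,\big|\,\bx_m\big)\le\lambda+(n+1)^{|\X|}e^{-\alpha B}.
\]
Some codeword satisfies this bound individually. By symmetry, so does every word of its type $P$.

Draw $M'=\lceil Me^{(1-6\alpha)B}\rceil$ codewords independently and uniformly from that type class. Decode to the unique codeword $\bx$ with $\ell_{\bx}(\by)>Me^\gamma$, if there is one. The uniform law on the type class is at most $(n+1)^{|\X|}P^n$ pointwise \cite{CK}. By Markov's inequality, a given wrong codeword therefore passes the test with probability at most $(n+1)^{|\X|}/(Me^\gamma)$. By \eqref{eq:small}, the expected total error is at most
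\[
\lambda+2(n+1)^{|\X|}e^{-\alpha B}\le(1+1/n)\lambda.
\]
Hence $M_n^*((1+1/n)\lambda)\ge Me^{(1-\kappa)B}$.\hfill$\square$

\section{Derandomization and Subcodes}\label{app:aux}
The first lemma is a form of the Markov inequality argument used in \cite{TM,HT}.

\begin{lemma}\label{lem:derand}
Let $\lambda>0$, $u\ge0$ and $0<\eta\le1$. If a random erasure code has $\E[\Pt]\le\lambda$ and $\E[\Pu]\le u$, then some realization has $\Pt\le(1+\eta)\lambda$ and $\Pu\le2u/\eta$.
\end{lemma}
\begin{proof}
If $u=0$, then $\Pu=0$ almost surely. Otherwise, choose a realization for which $\Pt/\lambda+\eta\Pu/u\le1+\eta$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $0<\lambda<1$ and $0<\eta<1$.
\begin{enumerate}
\item[(a)] For every channel and every $0<\rho\le1$, $\;M^*((1+\eta)\lambda,4\rho\lambda/\eta)\ge\rho M^*(\lambda)$.
\item[(b)] For a factorizable DMC,
\[
M_n^*\Big(\frac{1+\eta}{1-\eta}\lambda,\,0\Big)\ge\frac{\eta^2M_n^*(\lambda)}{2(n+1)^{|\X|}}.
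\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From an optimal code of size $M$, retain $\lceil\rho M\rceil$ random messages together with their decoding sets. Then $\E[\Pt]\le\lambda$, and $\E[\Pu]\le2\rho\lambda$ by \eqref{eq:subset}. Apply Lemma~\ref{lem:derand}.

(b) Divide an optimal code of size $M$ into type classes. The classes with fewer than $\eta M/(n+1)^{|\X|}$ codewords contain at most a fraction $\eta$ of the code. Hence some class has size $M_1\ge\eta M/(n+1)^{|\X|}$ and average error at most $\lambda/(1-\eta)$.

Let $L(\by)$ be the number of codewords in this class that can produce $\by$. As observed in \cite{CN}, factorization makes these codewords equally likely. Every decoder for the class therefore errs with probability at least $\E[1-1/L(Y^n)]$, so this expectation is at most $\lambda/(1-\eta)$.

Retain $\lceil\eta M_1/2\rceil$ random codewords of the class. Erase unless exactly one of them can produce the output. There are no undetected errors. By \eqref{eq:subset}, the expected erasure probability is at most
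\[
\E\min\{1,\eta(L-1)\}\le(1+\eta)\,\E[1-1/L]\le\frac{1+\eta}{1-\eta}\lambda.\qedhere
\]
\end{proof}

\end{document}
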